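\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\pos}{\widehat{\mathrm{SM}}^{++}_{m}}
\newcommand{\trig}{\widehat{\mathrm{SM}}^{\mathrm{trig}}_{m}}
\newcommand{\hyb}{\widehat{\mathrm{SM}}^{\mathrm{anghyb}}_{m,n}}
\newcommand{\lam}{\widehat{\lambda}_{n}}

\title{Angular Hybrid Random Features: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the worst-case guarantee for \textit{angular hybrid random features}, the main theorem of \citet{hrf}, in corrected form. The correction is unavoidable: one term of the published inequality lacks a factor of the input length $r$, and the inequality is false as printed. With $n$ sign features, we show that it holds for $1\le r\le 2(n+1)$ and fails for $r\ge\frac73(n+1)$. We prove the corrected inequality for all $r>0$, with smaller constants, together with both endpoint limits of the original theorem. For $r\ge1$ our bound is within a factor of $3$ of the true error. The proof uses the orthogonality of $\x+\y$ and $\x-\y$ in place of a covariance computation, and the inequality $ze^{-z}\le 1/e$ in place of an analysis of critical points.
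\end{abstract}

\section{Introduction \& Related Work}

Let $\SM(\x,\y)=\exp(\x^{\top}\y)$ be the \textit{softmax kernel} on $\mathbb{R}^{d}$, $d\ge2$, and let both inputs lie on the sphere $S(r)$ of radius $r$ centered at the origin. Trigonometric random features \citep{rr} estimate this kernel exactly when $\y=\x$, and positive random features \citep{performers} do so when $\y=-\x$. Each is at its worst where the other is exact. With $m$ random projections, the relative error there is $W(r)/\sqrt{2m}$, where
\[
W(r)\overset{\mathrm{def}}{=}e^{2r^{2}}\bigl(1-e^{-4r^{2}}\bigr).
\]
The angular hybrid estimator of \citet{hrf} mixes the two, with a weight read off from $n$ random hyperplanes. The main result of that paper (Theorem 3.5 there) gives the rate at which the relative error vanishes at the angles $0$ and $\pi$. It also asserts that for $r\ge1$ the largest relative error on $S(r)$ satisfies
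\begin{equation}
\label{printed}
\epsilon_{S(r)}\le\frac{W(r)}{r\sqrt{2m}}\sqrt{\frac1\pi\Bigl(1-\frac1n\Bigr)+\frac{1}{n\sqrt{\pi}}}.
\end{equation}
The published argument first computes the covariance of the two weighted estimators through a complex Gaussian integral. It then differentiates two auxiliary functions, determines the sign patterns of their derivatives, bounds the roots of two transcendental equations, and compares local maxima with boundary values. This prompts two questions:

\textit{Can the worst-case error be bounded without looking for the worst angle? And how does that error really depend on $r$ and $n$?}

We answer both. A pointwise Gaussian bound controls all angles at once, and the hybrid improves on its two components by a factor of order $\frac1r+\frac{1}{\sqrt{nr}}$. In particular, \textbf{Inequality \ref{printed} is false as printed}, for example at $n=1$, $r=5$. Its last term should read $\frac{r}{n\sqrt{\pi}}$, which is what the published argument yields once a slip is repaired (Sec.~\ref{app:discussion}). Theorem \ref{main} is the whole theorem in this repaired form, with $\pi$ improved to $2e$ and without the assumption $r\ge1$. Its complete proof consists of Sec.~\ref{app:lemma} and Sec.~\ref{app:main}. The remaining results show that the repair is necessary, and recover Inequality \ref{printed} verbatim on most of the range where it is true.

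\paragraph{Related Work:}
The closest work is \citet{hrf}; we know of no other proof of their theorem and of no earlier correction. The variance formula in our Lemma \ref{formula} is due to them, and the variances of the two base estimators are due to \citet{performers}. We rederive these formulae, so that nothing from either paper is assumed. From the original proof we keep the symmetry $\theta\leftrightarrow\pi-\theta$ and the splitting of the second moment of the weight into a quadratic and a linear part. Jordan's inequality also appears there, as a means of locating critical points, whereas we apply it directly in the exponent. The probability that a random hyperplane separates two vectors is classical \citep{gw,charikar}. Later papers reduce variance through other feature maps \citep{chefs,favorsharp} or through coupled projections \citep{simplex}, and so concern different estimators.

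\section{Angular Hybrid Random Features}

\subsection{Preliminaries}

Let $m,n\ge1$ be integers. Let $(\omega_i)_{i\le m}$ and $(\omega_i')_{i\le m}$ each be an iid sample from $\mathcal{N}(0,\mathbf{I}_d)$. The two samples may be independent, or \textit{shared}, meaning that $\omega_i'=\omega_i$ for all $i$. All our results cover both variants. For $\x,\y\in S(r)$, the positive and trigonometric estimators are
\[
\pos=\frac{e^{-r^{2}}}{m}\sum_{i=1}^{m}\cosh\bigl(\omega_i^{\top}(\x+\y)\bigr),
\qquad
\trig=\frac{e^{r^{2}}}{m}\sum_{i=1}^{m}\cos\bigl(\omega_i'^{\top}(\x-\y)\bigr).
\]

\subsection{The Estimator}

Draw $\tau_1,\dots,\tau_n\overset{\mathrm{iid}}{\sim}\mathcal{N}(0,\mathbf{I}_d)$, independently of the vectors above. The angular hybrid estimator is
\[
\hyb=\lam\,\pos+(1-\lam)\,\trig,
\qquad
\lam=\frac12-\frac1{2n}\sum_{j=1}^{n}\mathrm{sgn}(\tau_j^{\top}\x)\,\mathrm{sgn}(\tau_j^{\top}\y).
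\]
Almost surely, $\lam$ is the fraction of the hyperplanes $\tau_j^{\perp}$ that separate $\x$ from $\y$.

\begin{definition}[relative errors]
For $\x,\y\in S(r)$ at angle $\theta\in[0,\pi]$, put
\[
\epsilon_{\theta,r}=\Bigl(\E\Bigl[\bigl(\hyb/\SM(\x,\y)-1\bigr)^{2}\Bigr]\Bigr)^{1/2},
\qquad
\epsilon_{S(r)}=\max_{\theta\in[0,\pi]}\epsilon_{\theta,r}.
\]
\end{definition}

\section{Theoretical guarantees}

Throughout, we write
\[
t=\frac{\theta}{\pi},\qquad
a=\|\x+\y\|^{2}=4r^{2}\cos^{2}\frac{\theta}{2},\qquad
b=\|\x-\y\|^{2}=4r^{2}\sin^{2}\frac{\theta}{2}.
\]
Thus $a+b=4r^{2}$, and the reflection $\theta\mapsto\pi-\theta$ exchanges $t$ with $1-t$ and $a$ with $b$. The error has a closed form that is invariant under this reflection.

\begin{lemma}[relative error at a given angle]
\label{formula}
Let $q(t)=(1-\frac1n)t^{2}+\frac tn$ and $g(s)=2(\cosh s-1)=e^{s}(1-e^{-s})^{2}$. Then
\begin{equation}
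\label{exact}
2m\,\epsilon_{\theta,r}^{2}=q(t)\,g(a)+q(1-t)\,g(b).
\end{equation}
\end{lemma}

The next statement is the corrected and strengthened form of Theorem 3.5 of \citet{hrf}.

\begin{theorem}[worst-case error and endpoint limits]
\label{main}
For every $r>0$,
\begin{equation}
\label{upper}
\epsilon_{S(r)}\le\frac{W(r)}{r\sqrt{2m}}\sqrt{\frac1{2e}\Bigl(1-\frac1n\Bigr)+\frac{r}{n\sqrt{2e}}},
\end{equation}
and
\begin{equation}
\label{limits}
\lim_{\theta\to0}\frac{\epsilon_{\theta,r}}{\sqrt{\theta}}
=\lim_{\theta\to\pi}\frac{\epsilon_{\theta,r}}{\sqrt{\pi-\theta}}
=\frac{W(r)}{\sqrt{2\pi mn}}.
\end{equation}
\end{theorem}

For $r\ge1$ and any $n$, the right side of Inequality \ref{upper} is at most $\frac{0.66}{\sqrt r}\cdot\frac{W(r)}{\sqrt{2m}}$. The hybrid therefore does have a strictly smaller worst-case error than either base estimator, as \citet{hrf} claim. However, the factor $r$ under the square root cannot be removed:

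\begin{theorem}[matching lower bound]
\label{lower}
For every $r\ge1$,
\[
\epsilon_{S(r)}\ge\frac{W(r)}{r\sqrt{2m}}\sqrt{\frac1{35}\Bigl(1-\frac1n\Bigr)+\frac{r}{8n}}.
\]
In particular, Inequality \ref{upper} is tight up to a factor of $3$.
\end{theorem}

At $n=1$, $r=5$, the quantity under this square root is $0.625$, whereas Inequality \ref{printed} allows only $1/\sqrt\pi<0.565$. For general $n$ we locate the breakdown to within a factor of $7/6$ in $r$.

\begin{theorem}[range of the published inequality]
\label{range}
Inequality \ref{printed} holds if $1\le r\le2(n+1)$ and fails if $r\ge\frac73(n+1)$.
\end{theorem}

We make no claim about Inequality \ref{printed} between these two thresholds. All proofs are in the Appendix.

\section{Conclusion}

The worst-case guarantee for angular hybrid random features follows from one orthogonality relation and one pointwise Gaussian bound. For $r\ge1$ the worst-case relative error has order $e^{2r^{2}}m^{-1/2}\bigl(r^{-1}+(nr)^{-1/2}\bigr)$. A fixed number of sign features thus improves on the base estimators by a factor of order $1/\sqrt r$. The factor $1/r$ is reached exactly when $n$ is at least of order $r$.

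\appendix
\section*{APPENDIX: Angular Hybrid Random Features}

\section{Proof of Lemma \ref{formula}}
\label{app:lemma}

\begin{proof}
Since $\x^{\top}\y=\frac a2-r^{2}=r^{2}-\frac b2$, the base estimators divided by $\SM(\x,\y)$ are
\[
P=\frac{e^{-a/2}}{m}\sum_{i=1}^{m}\cosh\bigl(\omega_i^{\top}(\x+\y)\bigr),
\qquad
T=\frac{e^{b/2}}{m}\sum_{i=1}^{m}\cos\bigl(\omega_i'^{\top}(\x-\y)\bigr).
\]
They are independent even for shared samples, because $\x+\y\perp\x-\y$ and orthogonal components of a standard Gaussian vector are independent. For $Z\sim\mathcal{N}(0,s)$ we have $\E\cosh Z=e^{s/2}$ and $\E\cos Z=e^{-s/2}$. Hence $\E P=\E T=1$, and the double-angle formulae give
\[
m\,\mathrm{Var}(P)=e^{-a}\,\frac{1+e^{2a}}{2}-1=\frac{g(a)}{2},
\qquad
m\,\mathrm{Var}(T)=e^{b}\,\frac{1+e^{-2b}}{2}-1=\frac{g(b)}{2}.
\]
The projection of $\tau_j$ onto a plane containing $\x$ and $\y$ has a uniform direction, and the directions for which $\tau_j^{\perp}$ separates them form two arcs of length $\theta$. So $n\lam\sim\mathrm{Bin}(n,t)$, whence $\E[\lam^{2}]=q(t)$ and $\E[(1-\lam)^{2}]=q(1-t)$. Now square
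\[
\hyb/\SM(\x,\y)-1=\lam(P-1)+(1-\lam)(T-1)
\]
and take expectations. As $\lam,P,T$ are independent, the cross term vanishes and Equation \ref{exact} follows.
\end{proof}

\section{The Worst-Case Bound}

\subsection{Proof of Theorem \ref{main}}
\label{app:main}

\begin{proof}
Since $W(r)^{2}=g(a+b)$, we have
\begin{equation}
\label{ratio}
\frac{g(a)}{W(r)^{2}}=e^{-b}\Bigl(\frac{1-e^{-a}}{1-e^{-a-b}}\Bigr)^{2}\le e^{-b}\le e^{-4r^{2}t^{2}}.
\end{equation}
The last step is Jordan's inequality $\sin\frac{\pi t}{2}\ge t$, which holds on $[0,1]$ by concavity. Next, $ze^{-z}\le1/e$ with $z=4r^{2}t^{2}$ and with $z=8r^{2}t^{2}$ gives, respectively,
\[
t^{2}e^{-4r^{2}t^{2}}\le\frac{1}{4er^{2}},
\qquad
te^{-4r^{2}t^{2}}=\sqrt{t^{2}e^{-8r^{2}t^{2}}}\le\frac{1}{2r\sqrt{2e}}.
\]
Therefore, at every angle,
\[
q(t)\,g(a)\le\frac{W(r)^{2}}{2r^{2}}\left(\frac1{2e}\Bigl(1-\frac1n\Bigr)+\frac{r}{n\sqrt{2e}}\right).
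\]
By reflection, $q(1-t)g(b)$ obeys the same bound. Adding the two in Equation \ref{exact} proves Inequality \ref{upper}.

As $\theta\to0$, we have $q(t)/\theta\to\frac1{\pi n}$ and $g(a)\to W(r)^{2}$, while $q(1-t)g(b)=O(b^{2})=O(\theta^{4})$. Thus $2m\,\epsilon_{\theta,r}^{2}/\theta\to W(r)^{2}/(\pi n)$. This is the first limit in Equation \ref{limits}, and reflection gives the second.
\end{proof}

\subsection{Discussion of Theorem \ref{main}}
\label{app:discussion}

The missing factor can be traced to Appendix D.3 of \citet{hrf}, where the function $\frac{\theta}{n\pi}e^{2r^{2}\cos\theta}$ is handled by analogy with a function whose prefactor is quadratic in $\theta$. Its interior local maximum satisfies $\theta\sin\theta=\frac1{2r^{2}}$ and $\theta\le\frac\pi2$, so $\theta\le\frac{\sqrt\pi}{2r}$. Because the prefactor is now linear, the resulting bound is $\frac{e^{2r^{2}}}{2n\sqrt\pi\,r}$, but the paper records $r^{2}$ in this denominator. Restoring the correct power turns the last term of Inequality \ref{printed} into $\frac{r}{n\sqrt\pi}$. Inequality \ref{upper} implies this repaired statement, since $2e>\pi$. The limits in Equation \ref{limits} are the published ones, apart from the misprint $\sqrt{\theta-\pi}$ for $\sqrt{\pi-\theta}$.

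\section{Proof of Theorem \ref{lower}}

\begin{proof}
Take $\theta=\frac{1}{\sqrt2\,r}$. Then $b\le r^{2}\theta^{2}=\frac12$ and $a=4r^{2}-b\ge\frac72$. The identity in (\ref{ratio}) gives
\[
g(a)/W(r)^{2}\ge e^{-1/2}\bigl(1-e^{-7/2}\bigr)^{2}>0.57.
\]
Dropping the second summand of Equation \ref{exact}, we obtain
\[
\frac{2mr^{2}\epsilon_{\theta,r}^{2}}{W(r)^{2}}
\ge0.57\left(\frac{1}{2\pi^{2}}\Bigl(1-\frac1n\Bigr)+\frac{r}{\sqrt2\,\pi n}\right)
\ge\frac1{35}\Bigl(1-\frac1n\Bigr)+\frac{r}{8n}.
\]
The factor $3$ follows because $35/(2e)$ and $8/\sqrt{2e}$ are both less than $9$.
\end{proof}

\section{Proof of Theorem \ref{range}}

\begin{proof}
Put $H(\theta)=2mnr^{2}\epsilon_{\theta,r}^{2}/W(r)^{2}$. Inequality \ref{printed} is equivalent to
\begin{equation}
\label{target}
\max_{\theta}H(\theta)\le\frac{n-1}{\pi}+\frac1{\sqrt\pi},
\qquad\text{where}\quad \frac1\pi=0.3183\ldots,\quad\frac1{\sqrt\pi}=0.5641\ldots
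\end{equation}
If $r\ge\frac73(n+1)$, then Theorem \ref{lower} gives
\[
\max_\theta H(\theta)\ge\Bigl(\frac1{35}+\frac7{24}\Bigr)(n-1)+\frac7{12}>0.32(n-1)+0.58,
\]
so Inequality \ref{target} fails.

Now let $1\le r\le2(n+1)$. We repeat the proof of Theorem \ref{main}, replacing Jordan's inequality by one that is more accurate at small angles. By reflection assume $\theta\le\frac\pi2$, and put $s=\sin\frac\theta2$, so that $s^{2}\le\frac12$ and $b=4r^{2}s^{2}$. From $\frac1{1-s^{2}}\le1+2s^{2}\le e^{2s^{2}}$ we get $t\le\frac2\pi\tan\frac\theta2\le\frac2\pi se^{s^{2}}$. Then $ze^{-z}\le1/e$ with $z=(4r^{2}-2)s^{2}$ and with $z=(8r^{2}-2)s^{2}$ gives
\[
t^{2}e^{-b}\le\frac{1}{\pi^{2}e\,(r^{2}-1/2)}\le\frac{0.0373}{r^{2}-1/2},
\qquad
te^{-b}\le\frac{1}{\pi\sqrt{2e}\sqrt{r^{2}-1/4}}\le\frac{0.1366}{\sqrt{r^{2}-1/4}}.
\]
By (\ref{ratio}) and its reflection, $g(a)/W(r)^{2}\le e^{-b}$ and $q(1-t)g(b)/W(r)^{2}\le e^{-a}\le e^{-2r^{2}}$. Write $\delta=r^{2}e^{-2r^{2}}$, which decreases for $r\ge1$. Equation \ref{exact} now yields
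\[
H(\theta)\le(n-1)\alpha+\beta,
\qquad
\alpha=\frac{0.0373\,r^{2}}{r^{2}-1/2}+\delta,
\qquad
\beta=\frac{0.1366\,r^{2}}{\sqrt{r^{2}-1/4}}+\delta.
\]

If $r\le2$, then $\delta\le e^{-2}<0.136$. Hence $\alpha\le2\cdot0.0373+0.136<\frac1\pi$ and $\beta\le\frac{4}{\sqrt3}\cdot0.1366+0.136<\frac1{\sqrt\pi}$, and Inequality \ref{target} holds.

If $r\ge2$, then $\delta\le4e^{-8}<0.00135$, so $\alpha\le\frac87\cdot0.0373+0.00135<0.044$. Moreover $r^{2}/\sqrt{r^{2}-1/4}\le r+0.1$, because
\[
(r+0.1)^{2}\bigl(r^{2}-\tfrac14\bigr)-r^{4}\ge(r^{2}+0.2r)\bigl(r^{2}-\tfrac14\bigr)-r^{4}=\tfrac{r}{20}(4r^{2}-5r-1)>0.
\]
Since $r\le2(n-1)+4$, this gives $\beta\le0.2732(n-1)+0.562$. Thus $H(\theta)\le0.3172(n-1)+0.562$, and Inequality \ref{target} holds again.
\end{proof}

\end{document}
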